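# When Does Downstream Demand Predict the Effects of Upstream Mergers? Sharp Bounds from Pass-Through

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a retailer carries third-party products, a merger between suppliers of substitutes can lower negotiated fees, and a merger between suppliers of complements can raise them (Ide, 2024). I determine how large these portfolio effects can be. Suppliers bargain Nash-in-Nash over two-part tariffs with a monopoly retailer that has concave revenue and quasilinear consumers. Suppose that the eigenvalues of the retailer's pass-through matrix lie everywhere between two bounds with ratio $\theta\le 1$. Let $\omega$ be consumers' willingness to pay for the two merging product lines together, divided by the sum of their willingness to pay for each. The merger then multiplies fees by a factor between $\max\{1/2,\theta\omega\}$ and $\omega/\theta$, whatever the size of the portfolio, and every factor in this interval can be approached. Fees therefore rise if $\omega>1/\theta$ and fall if $\omega<\theta$. Neither threshold improves if all products are known to be gross substitutes or gross complements. For single-product suppliers and interior retail choices, I also obtain a sharp threshold on diversion ratios.

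**Keywords:** Upstream Mergers, Bargaining, Pass-Through, Willingness to Pay, Diversion Ratios.

***JEL* classifications:** D42, L13, L41.

## 1 Introduction

An authority reviewing a merger between two suppliers usually has evidence on how consumers regard their products. The suppliers' fees, however, depend on what the retailer would lose without those products. Ide (2024) shows that the two can point in opposite directions as soon as the retailer sells anything else. He also gives a condition under which complementarity carries over from consumers to the retailer, and shows that its counterpart for substitutes fails. This leaves open what evidence on consumers can establish about an upstream merger.

This paper answers that question for a monopoly retailer with concave revenue, quasilinear consumers and efficient contracts. The gap between the consumers' view and the retailer's is governed by the dispersion of the retailer's pass-through rates.

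To see why, think of two brands of coffee. Losing one brand changes the mix of coffee sold, whereas losing both removes the whole volume. For either kind of change, consumers' loss equals the retailer's loss times a pass-through rate. If mix and volume have the same rate, the retailer's losses are proportional to consumers' losses, and the two agree about the merger. If the rates differ, the retailer weighs the events differently. It may then treat as complements two brands that consumers treat as substitutes.

In general, let the eigenvalues of the pass-through matrix lie everywhere in $[\underline\rho,\bar\rho]$, and write $\theta=\underline\rho/\bar\rho$. Let $W(S)$ be what consumers would pay, at current retail prices, to keep a set of products $S$. Let $L(S)$ be the profit the retailer loses without $S$, after repricing everything else. I prove that
$$\underline\rho\,L(S)\le W(S)\le\bar\rho\,L(S)\quad\text{for every }S.$$
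This inequality has a short proof. Most of the work lies in the converse: any two increasing set functions that satisfy it can be approximated in a single market. Together, the two results give the exact range of fee effects, up to closure, that is compatible with willingness to pay and the pass-through bounds.

I then ask whether the signs of cross-price effects allow a better screen. They do not. With three products that are all strict gross substitutes, fees can fall when the willingness-to-pay ratio is anywhere below $1/\theta$. With five products that are all strict gross complements, fees can rise when it is anywhere above $\theta$.

Finally, I give a condition that works for substitutes as well as complements. For single-product suppliers and interior retail choices, the downstream relationship carries over whenever the geometric mean of the two diversion ratios everywhere exceeds $(1-\theta)/(1+\theta)$ in absolute value. This constant is also the best possible.

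For enforcement, the results attach a worst-case error to screens based on consumer demand. If pass-through rates lie between 0.8 and 1, a merger that raises willingness to pay by more than 25% raises fees, whatever else the retailer sells. If pass-through is constant, as with symmetric linear demand, fees and willingness to pay change by the same percentage.

### 1.1 Related Literature

The closest paper is Ide (2024), which qualifies the results of Horn and Wolinsky (1988), Inderst and Wey (2003), and O'Brien and Shaffer (2005) on upstream mergers. I use his bargaining model. He establishes that reversals exist, whereas I bound their size and give sharp thresholds that exclude them. In exchange, I assume quasilinear consumers and concave revenue. The examples in his Section 3 and Appendix B have asymmetric cross-price effects and lie outside this class.

Willingness-to-pay screens were developed for hospital mergers by Town and Vistnes (2001) and Capps, Dranove and Satterthwaite (2003). Garmon (2017) evaluates them on consummated mergers, and Balan and Brand (2018) do so by simulation. I derive worst-case bounds for the analogous screen when the intermediary prices each product.

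For a single-product monopolist, Weyl and Fabinger (2013) show that consumer surplus divided by profit is an average pass-through rate. The inequality above extends their principle to the removal of part of a portfolio. Armstrong and Vickers (2018) study multiproduct demands with simple pass-through. Armstrong and Vickers (2023) characterise a monopolist's pass-through matrices and show that their eigenvalues are positive. Koh (2026) analyses local pass-through in multiproduct oligopoly. Bargaining depends on discrete withdrawals of products, so my converse has to control pass-through over the entire demand system.

Mathematically, the nearest result is that of Elenberg, Khanna, Dimakis and Negahban (2018). Building on Das and Kempe (2011), they bound the failure of submodularity of an optimised set function by a ratio of curvatures. As they note, such a bound cannot establish submodularity itself. I measure the curvature of revenue relative to that of utility, which makes it possible to sign the merger effect. Comparing Hessians in this way is known in optimisation as relative smoothness and relative strong convexity (Bauschke, Bolte and Teboulle, 2017; Lu, Freund and Nesterov, 2018). The matrix step behind the diversion threshold is a form of Wielandt's inequality (Horn and Johnson, 2013, Section 7.4).

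## 2 A Simple Model

I first illustrate the mechanism with reduced-form losses.

### 2.1 The Setting

*Setup.* Suppliers 1 and 2 each provide one product, and the retailer sells one unit of each. Let $x_i$ be an alternative quantity and $v_i=1-x_i$ the shortfall. Then $v_1+v_2$ measures the change in volume and $v_1-v_2$ the change in mix.

*Payoffs.* After adjusting all other purchases, consumers and the retailer lose, respectively,
$$w=\frac{1+d}{4}(v_1+v_2)^2+\frac{1-d}{4}(v_1-v_2)^2,\qquad \ell=\frac{1+d}{4\rho_V}(v_1+v_2)^2+\frac{1-d}{4\rho_M}(v_1-v_2)^2. \tag{1}$$
Here $d\in(-1,1)$ is the diversion ratio, which is positive for substitutes. A monopolist's pass-through rate is the slope of inverse demand divided by the slope of marginal revenue. Thus $\rho_V$ and $\rho_M$ are the pass-through rates for volume and mix. Each supplier receives a fixed share of what the retailer would lose without it.

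### 2.2 Unequal Pass-Through Can Reverse the Effect of a Merger

Without both products, consumers lose $1+d$. Without product 1 alone, they choose $v_2=-d$ and lose $(1-d^2)/2$. Joint willingness to pay is therefore $\omega=1/(1-d)$ times the sum of the separate amounts.

The retailer's loss is proportional to a function of the same form as $w$, with $d$ replaced by the solution $d_R$ of
$$\frac{1+d_R}{1-d_R}=\frac{\rho_M}{\rho_V}\cdot\frac{1+d}{1-d}.$$
The merger thus multiplies fees by $\phi=1/(1-d_R)$, and
$$\phi-1\ \text{ has the sign of }\ d-\frac{\rho_V-\rho_M}{\rho_V+\rho_M}. \tag{2}$$
For example, let $d=1/5$, $\rho_V=0.8$ and $\rho_M=0.4$. Willingness to pay rises by 25%, but fees fall by 12.5%.

### 2.3 A Brief Discussion

This calculation takes two things for granted. One is that losses are quadratic. The other is that the two losses can be specified separately, although utility determines revenue. The next section removes the first restriction. Lemma A.1 justifies the second: with one third-party product, the losses in (1) can be approximated by a demand system whose pass-through rates stay within the same range.

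## 3 The General Result

### 3.1 The Model

*Setup.* A monopoly retailer sells $n$ products with unit costs $c$. Consumers are represented by the utility $U(q)-p\cdot q$. Quantities lie in a closed convex set $Q\subseteq\mathbb R^n_+$ that contains $0$ and has nonempty interior. Inverse demand is $\nabla U$, and revenue is $R(q)=q\cdot\nabla U(q)$.

I assume that $U$ and $R$ are twice continuously differentiable on the interior of $Q$ and extend continuously to $Q$. I also assume that
$$A(q)=-\nabla^2U(q)\qquad\text{and}\qquad B(q)=-\nabla^2R(q)$$
are positive definite on the interior, and that profit $R(q)-c\cdot q$ is maximised at an interior point $q^*$. Retail prices are $p^*=\nabla U(q^*)$. I call such an environment a *market*.

Products are *gross substitutes* if demand is single-valued and the demand for each product is nondecreasing in the other prices. They are *gross complements* if it is nonincreasing instead. At interior points, the Jacobian of demand is $-J$, where $J=A^{-1}$. The relationship is *strict* if the off-diagonal entries of $J$ never vanish.

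*Pass-Through.* Differentiating $\nabla R(q)=c$ gives the pass-through matrix $\partial p/\partial c=AB^{-1}$. I assume that its eigenvalues lie in $[\underline\rho,\bar\rho]\subset(0,\infty)$ throughout the interior of $Q$. In the order of positive semidefinite matrices, this reads
$$\underline\rho\,B(q)\preceq A(q)\preceq\bar\rho\,B(q). \tag{PT}$$
Write $\theta=\underline\rho/\bar\rho$.

*Payoffs.* For a nonempty set of products $S$, define
$$\begin{aligned}L(S)&=R(q^*)-c\cdot q^*-\max_{q\in Q,\ q_S=0}\{R(q)-c\cdot q\},\\ W(S)&=U(q^*)-p^*\cdot q^*-\max_{q\in Q,\ q_S=0}\{U(q)-p^*\cdot q\}.\end{aligned}$$
The retailer's loss $L$ allows it to reprice its remaining products. Willingness to pay $W$ holds retail prices fixed. Both are nondecreasing in $S$.

*The Merger.* As in Ide (2024, Section 3.1), suppliers bargain Nash-in-Nash over two-part tariffs, and the retailer has bargaining weight $\beta\in(0,1)$. Wholesale prices equal costs, and the owner of $S$ receives the fee $(1-\beta)L(S)$. For a merger between the owners of disjoint nonempty sets $S_1$ and $S_2$, let
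$$\phi=\frac{L(S_1\cup S_2)}{L(S_1)+L(S_2)},\qquad \omega=\frac{W(S_1\cup S_2)}{W(S_1)+W(S_2)}.$$
The merger multiplies the parties' total fees by $\phi$. The willingness-to-pay screen predicts $\omega$.

**Remark 1.** If $U$ is a linear function plus a function homogeneous of degree $\alpha$, then $B=\alpha A$ and $\theta=1$. This includes linear demand with symmetric slopes. Under multinomial logit, the eigenvalues are 1 and the share of the outside good.

**Remark 2.** The screen embodies the traditional view: $\omega\ge1$ under gross substitutes, and $\omega\le1$ under gross complements. The reason is standard (see Ausubel and Milgrom, 2002). Indirect utility $V$ has gradient equal to minus demand, so it is submodular in the first case and supermodular in the second. The claim follows because $W(S)=V(p^*)-\lim_{t\to\infty}V(p^*+t\mathbf 1_S)$.

### 3.2 Main Results

I begin with the bounds.

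**Proposition 1.** *In every market satisfying (PT), and for every nonempty $S$,*
$$\underline\rho\,L(S)\le W(S)\le\bar\rho\,L(S). \tag{3}$$
*Consequently,*
$$\max\{1/2,\ \theta\omega\}\le\phi\le\omega/\theta. \tag{4}$$

*Proof.* Define
$$w(q)=U(q^*)+p^*\cdot(q-q^*)-U(q),\qquad \ell(q)=R(q^*)+c\cdot(q-q^*)-R(q).$$
Both functions are convex, nonnegative and zero only at $q^*$, so their sublevel sets are compact. Their minima over $\{q\in Q:q_S=0\}$ are therefore attained and positive. These minima are $W(S)$ and $L(S)$.

By (PT), the functions $w-\underline\rho\ell$ and $\bar\rho\ell-w$ are convex. Each has value and gradient zero at $q^*$, so each is nonnegative on $Q$. Taking minima in $\underline\rho\ell\le w\le\bar\rho\ell$ gives (3). Applying (3) to $S_1$, $S_2$ and their union gives $\theta\omega\le\phi\le\omega/\theta$. Finally, $\phi\ge1/2$ because $L$ is nondecreasing. ∎

Thus fees rise if $\omega>1/\theta$ and fall if $\omega<\theta$. By Remark 2, gross substitutes imply $\phi\ge\theta$, and gross complements imply $\phi\le1/\theta$. When $\theta=1$, we have $\phi=\omega$ and no reversal is possible.

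The proof never uses the identity $R=q\cdot\nabla U$. One might therefore expect that identity to imply further restrictions. The next result shows that, up to closure, it implies none.

**Proposition 2.** *Fix $0<\underline\rho<\bar\rho$ and a finite set of products $I$. Let $W_0$ and $L_0$ be positive, nondecreasing functions on the nonempty subsets of $I$, with $\underline\rho L_0\le W_0\le\bar\rho L_0$. There is a sequence of markets satisfying (PT), each with $2^{|I|}$ third-party products and with $Q$ equal to the whole orthant, along which*
$$W(S)\to W_0(S)\quad\text{and}\quad L(S)\to L_0(S)\qquad\text{for every nonempty }S\subseteq I.$$
*In particular, every pair $(\omega,\phi)$ that satisfies $\omega\ge1/2$ and (4) is a limit of pairs generated by such markets.*

*Proof.* See Appendix A.2. ∎

Even an authority that knew willingness to pay for every subset of the merging products could therefore use only (3) and monotonicity.

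The markets in Proposition 2 may mix substitutes and complements. The next result shows that the screening thresholds do not depend on such mixing.

**Proposition 3.** *Fix $0<\underline\rho<\bar\rho$, and let $S_1=\{1\}$ and $S_2=\{2\}$.*

*(a) For every $\omega_0\ge1$, there is a sequence of three-product markets satisfying (PT), with all products strict gross substitutes, along which $\omega\to\omega_0$ and*
$$\phi\to\max\left\{\theta\omega_0,\ \frac{1+\theta^2(\omega_0-1)}{2-\theta}\right\}.$$
*This limit equals $\theta\omega_0$ if $\omega_0\ge(1+\theta)/(2\theta)$, and it is less than one whenever $\omega_0<1/\theta$.*

*(b) For every $\omega_0\in[1/2,1]$, there is a sequence of five-product markets satisfying (PT), with all products strict gross complements, along which $\omega\to\omega_0$ and $\phi\to\omega_0/\theta$. In these markets, one third-party product is a base good whose quantity caps the quantity of each other product.*

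*Proof.* See Appendix A.3. ∎

Hence $1/\theta$ is the exact threshold for a fee increase among substitutes, and $\theta$ is the exact threshold for a fee reduction among complements. For substitutes with $\omega<(1+\theta)/(2\theta)$, the proposition shows that fees can fall, but I do not determine the largest possible fall. The lowest value of $\phi$ in that range lies between the bound in (4) and the limit in part (a).

I now turn to diversion ratios, keeping $S_1=\{1\}$ and $S_2=\{2\}$. Let
$$\delta(q)=-\frac{J_{12}}{\sqrt{J_{11}J_{22}}},\qquad \kappa=\frac{\bar\rho-\underline\rho}{\bar\rho+\underline\rho}.$$
The index $\delta$ is the signed geometric mean of the diversion ratios from 1 to 2 and from 2 to 1.

Let $M(q_1,q_2)$ be profit maximised over third-party quantities. Let $q_1^\dagger$ and $q_2^\dagger$ maximise $M(\cdot,0)$ and $M(0,\cdot)$. Say that *retail choices are interior* if, whenever $0\le q_i\le\max\{q_i^*,q_i^\dagger\}$ for $i=1,2$, the problem defining $M$ is feasible, and its solution is interior to $Q$ when $q_1,q_2>0$.

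**Proposition 4.** *(a) Suppose that (PT) holds and retail choices are interior. If $\delta>\kappa$ throughout the interior of $Q$, then $\phi>1$. If $\delta<-\kappa$ throughout, then $\phi<1$.*

*(b) For every $d\in(0,\kappa)$, there are two three-product markets that satisfy (PT) and have interior retail choices. In the first, all products are strict gross substitutes, $\delta>d$ throughout, and $\phi<1$. In the second, all are strict gross complements, $\delta<-d$ throughout, and $\phi>1$.*

*Proof.* See Appendix A.4. ∎

Part (a) places no sign restriction on any cross-price effect involving a third-party product. Its proof also shows that $\partial q_1^*/\partial c_2$ has the sign of $\delta$ whenever $|\delta|>\kappa$. The same threshold thus signs the cross-price effect faced by suppliers who charge linear wholesale prices.

### 3.3 Implications

*Buyer-Specific Effects.* Ide (2024) argues that a merger can raise fees for one intermediary and lower them for another. Suppose that both satisfy (PT) and have the same $\omega$. By (4), opposite effects require $\theta<\omega<1/\theta$, and the two fee ratios differ by a factor of at most $1/\theta^2$. Conversely, an observed pair $(\omega,\phi)$ reveals that $\theta\le\min\{\phi/\omega,\omega/\phi\}$.

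*Evidence from Delistings.* Ide also cautions that short delistings miss the retailer's repricing. The resulting error in lost profit can be bounded. Let $\hat q$ be consumers' choice at prices $p^*$ when $S$ is missing, and suppose that only nonnegativity constraints bind there. The profit lost at frozen prices is $\ell(\hat q)$, while $w(\hat q)=W(S)$. Hence
$$L(S)\le\ell(\hat q)\le W(S)/\underline\rho\le L(S)/\theta.$$
Frozen prices overstate the retailer's loss by a factor of at most $1/\theta$.

## 4 Conclusions

With quasilinear consumers and concave revenue, a retailer can disagree with its customers about an upstream merger only if its pass-through rates vary. The ratio of the extreme rates gives sharp bounds on the disagreement, and sharp thresholds for screens based on willingness to pay or diversion.

These are worst-case statements. The extremal markets contain a very profitable third-party product, and particular demand families may admit tighter bounds. The pass-through assumption must also hold away from observed quantities, so local estimates cannot verify it. Income effects, competing retailers, and the size of price effects under linear contracts remain to be studied.

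# Appendix

## A Proofs

### A.1 Two Lemmas

The first lemma turns reduced-form losses into a market. Its inputs $g$ and $h$ are the parts of consumers' loss that carry the lowest and the highest pass-through rate.

**Lemma A.1.** *Fix $0<\underline\rho<\bar\rho$. Let $X$ be the simplex $\{x\in\mathbb R^m_+:\sum_i x_i\le\bar x\}$ or the cube $[0,\bar x]^m$. Let $g$ and $h$ be nonnegative, convex, $C^2$ functions on $X$ that vanish at a common interior point $x^*$. Put*
$$w_0=g+h,\qquad \ell_0=g/\underline\rho+h/\bar\rho=(g+\theta h)/\underline\rho.$$
*There is a sequence of markets with products $0,1,\dots,m$, all satisfying (PT), along which*
$$W(S)\to\min_{x\in X,\ x_S=0}w_0(x),\qquad L(S)\to\min_{x\in X,\ x_S=0}\ell_0(x)$$
*for every nonempty $S\subseteq\{1,\dots,m\}$. For the simplex, $Q=\mathbb R_+^{m+1}$. For the cube, $Q=\{q:0\le q_i\le q_0\text{ for all }i\}$. Moreover:*

*(a) If $X$ is the simplex, $m=2$ and $0\le\partial_{12}w_0\le\min\{\partial_{11}w_0,\partial_{22}w_0\}$, then all products are strict gross substitutes.*

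*(b) If $X$ is the cube and $\partial_{ij}w_0\le0$ for $i\ne j$, then all products are strict gross complements.*

*Proof.* **Step 1: Normalisation.** Rescale so that $\bar x=1$. Add a small multiple of $E(x-x^*)$ to both $g$ and $h$, where $E(v)=|v|^2+(\sum_i v_i)^2$ for the simplex and $E(v)=(m+1)|v|^2-(\sum_i v_i)^2$ for the cube. This changes the minima by arbitrarily little. I may therefore assume that $\nabla^2g$ and $\nabla^2h$ are positive definite on $X$, and that the inequalities in (a) or (b), when they apply, are strict.

**Step 2: The market.** Let $N=q_0+\dots+q_m$ for the simplex and $N=q_0$ for the cube. For $q\in Q\setminus\{0\}$, write $t=\log N$ and $x=(q_1,\dots,q_m)/N$. Then $(t,x)$ ranges over $\mathbb R\times X$.

Fix $\alpha\in(1/\bar\rho,1/\underline\rho)$ with $\alpha\neq1$. Put $\zeta=\ell_0-\alpha w_0$ and $\chi(t)=\varepsilon\tanh(t/\varepsilon)$. Thus $|\chi|\le\varepsilon$, $0<\chi'\le1$, $\chi(0)=0$ and $\chi'(0)=1$. For fixed $\varepsilon$, every derivative of $\chi$ is bounded. Define
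$$F(t,x)=\frac{K}{\alpha(\alpha-1)}-\frac{b}{\alpha-1}\sum_i x_i+w_0(x)+\chi(t)\zeta(x),\qquad U(q)=a\cdot q-N^\alpha F(t,x).$$
The constants are chosen in order: first $\varepsilon$ small, then $b$ (zero for the simplex and large for the cube), and then $K$ large.

Since $q\cdot\nabla$ acts as $N\partial_N$ at fixed $x$,
$$R(q)=a\cdot q-N^\alpha(\alpha+\partial_t)F.$$
The term $\chi\zeta$ thus barely changes utility, yet it changes revenue by $-\zeta$ at $N=1$. Both $U$ and $R$ tend to zero at the origin.

Let $q^*$ correspond to $(t,x)=(0,x^*)$, and set $c=\nabla R(q^*)$. Choose $a$ last, large enough that $c$ and $p^*$ are positive. This choice affects neither the Hessians nor the losses.

**Step 3: Pass-through.** Describe a direction $dq$ by $\tau=dN$ and $\xi=(dq_1,\dots,dq_m)-x\tau$. At each point this is an invertible linear change of coordinates. Along the line through $q$ in that direction, $x$ has first derivative $\xi/N$ and second derivative $-2\tau\xi/N^2$. For any $C^2$ function $G(t,x)$, the second derivative of $N^\alpha G$ along the line is therefore
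$$N^{\alpha-2}\Big[\tau^2(\partial_t+\alpha)(\partial_t+\alpha-1)G+2\tau\,\xi\cdot(\partial_t+\alpha-1)\nabla_xG+\xi^\top(\nabla_x^2G)\,\xi\Big]. \tag{5}$$
In the coordinates $(\tau,\xi)$, this gives
$$N^{2-\alpha}A=\begin{pmatrix}K+O(1)&O(1)\\O(1)&A_0\end{pmatrix},\qquad N^{2-\alpha}B=\begin{pmatrix}\alpha K+O(1)&O(1)\\O(1)&B_0\end{pmatrix}. \tag{6}$$
For fixed $\varepsilon$ and $b$, the $O(1)$ terms are bounded uniformly in $(t,x,K)$. The lower blocks do not depend on $b$ or $K$, and satisfy
$$A_0=\nabla^2w_0+O(\varepsilon),\qquad B_0=(1-\chi')\alpha\nabla^2w_0+\chi'\nabla^2\ell_0+O(\varepsilon),$$
uniformly in $(t,x)$. It follows that
$$\begin{aligned}A_0-\underline\rho B_0&=(1-\chi')(1-\alpha\underline\rho)\nabla^2w_0+\chi'(1-\theta)\nabla^2h+O(\varepsilon),\\ \bar\rho B_0-A_0&=(1-\chi')(\alpha\bar\rho-1)\nabla^2w_0+\chi'(1/\theta-1)\nabla^2g+O(\varepsilon).\end{aligned}$$
Since $X$ is compact, both matrices are uniformly positive definite for small $\varepsilon$.

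The corresponding upper-left entries in (6) are $(1-\alpha\underline\rho)K+O(1)$ and $(\alpha\bar\rho-1)K+O(1)$, and both tend to infinity with $K$. By the Schur complement criterion, there is $K_0$ such that $A-\underline\rho B$ and $\bar\rho B-A$ are positive definite on $Q\setminus\{0\}$ for all $K\ge K_0$. Adding them shows that $B$ is positive definite, and hence so is $A$. We therefore have a market satisfying (PT), with optimum $q^*$.

**Step 4: Losses.** Let $w^K$ and $\ell^K$ be this market's loss functions, as defined in the proof of Proposition 1. On the slice $N=1$, the functions $-U$ and $-R$ equal $w_0$ and $\ell_0$ up to affine terms. Both $w_0$ and $\ell_0$ have value and gradient zero at $x^*$. Hence $w^K=w_0$ and $\ell^K=\ell_0$ on that slice, and in particular $W(S)\le\min_{x_S=0}w_0$.

Off the slice,
$$w^K=w^{K_0}+(K-K_0)\psi(N),\qquad \psi(N)=\frac{N^\alpha-1-\alpha(N-1)}{\alpha(\alpha-1)}.$$
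Here $w^{K_0}$ is continuous and nonnegative, and $\psi$ is strictly convex with minimum $\psi(1)=0$. At a minimiser of $w^K$ subject to $q_S=0$, we have $(K-K_0)\psi(N)\le\max_X w_0$. Thus $N\to1$ as $K\to\infty$. Continuity of $w^{K_0}$ and compactness of $X$ then give $\liminf W(S)\ge\min_{x_S=0}w_0$. The same argument applies to $\ell^K=\ell^{K_0}+\alpha(K-K_0)\psi(N)$.

**Step 5: Cross-price effects.** By (6), as $K\to\infty$,
$$(N^{2-\alpha}A)^{-1}-\begin{pmatrix}0&0\\0&A_0^{-1}\end{pmatrix}\to0\quad\text{uniformly in }(t,x), \tag{7}$$
in the coordinates $(\tau,\xi)$. I also use the standard fact that a positive definite matrix with negative off-diagonal entries has an entrywise positive inverse.

In case (a), for small $\varepsilon$,
$$A_0=\begin{pmatrix}u_0+u_1&u_0\\u_0&u_0+u_2\end{pmatrix},$$
where $u_0,u_1,u_2$ are positive, bounded, and bounded away from zero. When $\tau=0$, we have $dq=(-\xi_1-\xi_2,\xi_1,\xi_2)$. Hence (7) gives, uniformly,
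$$N^{\alpha-2}(J_{12},J_{01},J_{02})\to-(u_0,u_2,u_1)/\det A_0.$$
For large $K$, all cross-price effects are positive. The sign persists at corners where only two products $i$ and $j$ are bought. There the cross-price effect has the sign of $A_{ij}$, which is positive because $A=J^{-1}$.

In case (b), return to the coordinates $q$. For small $\varepsilon$, we have $A_{ij}<0$ for distinct $i,j\ge1$. The direction of $q_0$ is $(\tau,\xi)=(1,-x)$, so (5) gives
$$N^{2-\alpha}A_{0i}=(\partial_t+\alpha-1)\partial_iF-(A_0x)_i=-b+O(1),$$
with a bound independent of $b$ and $K$. For large $b$, every off-diagonal entry of $A$ is negative, so $J$ is entrywise positive. Moreover, $U$ is supermodular on the convex lattice $Q$. Demand is therefore nonincreasing in all prices, including at corners (Topkis, 1998). ∎

The remaining proofs use two auxiliary functions. For $\eta>0$, let $r$ be a smooth, convex, nonnegative function with $y_+-\eta\le r(y)\le y_+$, where $y_+=\max\{y,0\}$. One is obtained by averaging $(y-\eta u)_+$ against a smooth density for $u$ supported in $[0,1]$. For $\Lambda>0$ and $y\ge0$, let
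$$s(y)=-\frac1\Lambda\log\Big[1-(1-e^{-\Lambda})(1-y)_+^4\Big].$$
This function is $C^2$ and nonincreasing, with $s(0)=1$ and $s=0$ on $[1,\infty)$. Because the bracket is concave, $s''\ge\Lambda(s')^2$.

The second lemma allows the pass-through rate attached to losing one product to depend on the quantity of another.

**Lemma A.2.** *Let $Z$ be compact and convex. Let $G(\sigma,z)$ be $C^2$ on $[0,1]^k\times Z$, nondecreasing in $\sigma$ and convex in $z$. For any $\eta>0$ and $z^*$, and all sufficiently large $\Lambda$, the function*
$$G\big(s(x_1),\dots,s(x_k),z\big)+\eta\sum_i s(x_i)+\eta|z-z^*|^2$$
*is convex in $(x,z)\in\mathbb R^k_+\times Z$.*

*Proof.* Take a direction $(u,v)$ and put $\xi_i=s'(x_i)u_i$. Let $C$ bound the norm of the Hessian of $G$. The second derivative in this direction is at least
$$(\eta\Lambda-C)|\xi|^2-2C|\xi||v|+2\eta|v|^2,$$
which is nonnegative for large $\Lambda$. ∎

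### A.2 Proof of Proposition 2

For each nonempty $T\subseteq I$, the hypothesis allows us to choose $g_T,h_T\ge0$ with
$$g_T+h_T=W_0(T),\qquad g_T+\theta h_T=\underline\rho L_0(T).$$
Introduce a third-party quantity $z_T$ for each such $T$. Let $X$ be the simplex of size $|I|+2$ in the variables $(x,z)$. For $C>0$, define
$$\begin{aligned}g&=\sum_Tg_T\,r(z_T-\eta)+C\,r\Big(\sum_Tz_T-1\Big)+C\sum_{i\in I}r\Big(1-x_i-\sum_{T\ni i}z_T\Big),\\ h&=\sum_Th_T\,r(z_T-\eta).\end{aligned}$$
These functions are smooth, convex and nonnegative. For small $\eta$, they vanish at the interior point where every $x_i=1$ and every $z_T=\eta$. Lemma A.1 therefore applies.

Let $\eta\to0$ and then $C\to\infty$. By compactness, the minimum of $w_0$ subject to $x_S=0$ converges to the minimum of $\sum_TW_0(T)z_T$ over $X$ subject to
$$x_S=0,\qquad \sum_Tz_T\le1,\qquad x_i+\sum_{T\ni i}z_T\ge1\quad(i\in I).$$
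These constraints force $z$ to be a probability distribution on the supersets of $S$. By monotonicity, the minimum is at least $W_0(S)$. That value is attained at $z_S=1$ and $x=\mathbf 1_{I\setminus S}$. The same argument gives the limit $L_0(S)$ for $\ell_0$. A diagonal sequence of the markets from Lemma A.1 proves the first claim.

For the last claim, choose $\rho,\rho'\in[\underline\rho,\bar\rho]$ with $\rho/\rho'=\phi/\omega$, and let $I=\{1,2\}$. Set $(W_0,L_0)=(1,1/\rho)$ on singletons and $(W_0,L_0)=(2\omega,2\omega/\rho')$ on $I$. Both functions are nondecreasing because $\omega,\phi\ge1/2$. ∎

### A.3 Proof of Proposition 3

**Part (a).** Let $X=\{x\in\mathbb R^2_+:x_1+x_2\le3\}$ and $x^*=(1,1)$. Put $\lambda(y)=y-r(y-1)$. This function is concave and lies between $\min\{y,1\}$ and $\min\{y,1\}+\eta$. Take $\mu,\nu\ge0$ with
$$\mu+\theta(1+2\nu)\ge1. \tag{8}$$
With sums over $(i,j)\in\{(1,2),(2,1)\}$, define
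$$\begin{aligned}g&=\sum\Big[s(x_i)\lambda(x_j)+r(x_j-1)+\mu\,r(1-x_j)+\eta s(x_i)+\eta(x_j-1)^2\Big],\\ h&=\sum\Big[s(x_i)\big(1+\eta-\lambda(x_j)\big)+\eta s(x_i)+\eta(x_j-1)^2\Big]+2\nu\,r(1-x_1-x_2).\end{aligned}$$
Both are nonnegative and vanish at $x^*$.

The functions $\sigma\lambda(z)+r(z-1)=\sigma z+(1-\sigma)r(z-1)$ and $\sigma(1+\eta-\lambda(z))$ are nondecreasing in $\sigma\in[0,1]$ and convex in $z\in[0,3]$. By Lemma A.2, each bracket is convex for large $\Lambda$.

In $g+h$, the products $s(x_i)\lambda(x_j)$ cancel. What remains is a sum of convex functions of $x_1$, of $x_2$, and of $x_1+x_2$. Condition (a) of Lemma A.1 therefore holds.

On the edge $x=(0,y)$, up to errors that are $O(\eta)$ uniformly in $y$ and $\Lambda$,
$$g=y+\mu+\mu(1-y)_+,\qquad h=(1+2\nu)(1-y)_++s(y).$$
Up to the same errors, (8) implies that both $g+h$ and $g+\theta h$ are at least $1+\mu$, with equality at $y=1$. The other edge is symmetric. At the origin, $g=2\mu$ and $h=2+2\nu$. Letting $\eta\to0$, Lemma A.1 yields markets with
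$$\omega\to1+\frac{\nu}{1+\mu},\qquad \phi\to\frac{\mu+\theta(1+\nu)}{1+\mu}.$$

If $\omega_0\ge(1+\theta)/(2\theta)$, take $\mu=0$ and $\nu=\omega_0-1$. Then (8) holds and $\phi\to\theta\omega_0$. Otherwise, take
$$1+\mu=\frac{2-\theta}{1+2\theta(\omega_0-1)}>1,\qquad \nu=(\omega_0-1)(1+\mu).$$
Then (8) holds with equality, and $\phi\to[1+\theta^2(\omega_0-1)]/(2-\theta)$.

The two expressions for the limit are increasing and affine in $\omega_0$, and the first has the larger slope. Both equal $(1+\theta)/2<1$ at $\omega_0=(1+\theta)/(2\theta)$. This proves all the claims in part (a).

**Part (b).** Let $X=[0,1]^4$, with coordinates $(x_1,x_2,z_1,z_2)$, and let every coordinate of the reference point equal $1/2$. Put $\nu=2-2\omega_0\in[0,1]$ and $s_i=s(2x_i)$. Define
$$\begin{aligned}\tilde w&=s_1+s_2-\nu s_1s_2+s_1z_1+s_2z_2,\\ \tilde h&=z_2(s_1+\nu s_2-\nu s_1s_2)+z_1(s_2+\nu s_1-\nu s_1s_2),\end{aligned}$$
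and $\tilde g=\tilde w-\tilde h$. Both $\tilde g$ and $\tilde h$ are affine in $z$ and vanish when $s_1=s_2=0$. Moreover,
$$\frac{\partial\tilde h}{\partial s_1}=z_2(1-\nu s_2)+\nu z_1(1-s_2)\ge0,\qquad \frac{\partial\tilde g}{\partial s_1}=(1-z_2)(1-\nu s_2)+z_1\big[1-\nu(1-s_2)\big]\ge0,$$
and symmetrically for $s_2$. Both functions are therefore nonnegative.

Obtain $g$ and $h$ by adding $\eta(s_1+s_2)+\eta|z-z^*|^2$ to $\tilde g$ and $\tilde h$. They vanish at the reference point, and by Lemma A.2 they are convex for large $\Lambda$. Since $s$ is nonincreasing, all cross-partials of $g+h$ are nonpositive. Condition (b) of Lemma A.1 therefore holds.

It remains to compute the minima as $\eta\to0$. Suppose first that $x_1=0$, so that $s_1=1$. By monotonicity, it is optimal to have $s_2=0$. Then $\tilde w=1+z_1$, with minimum 1. Also $\tilde g+\theta\tilde h\ge\theta\tilde w\ge\theta$, with equality at $z=(0,1)$. The case $x_2=0$ is symmetric.

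If $x_1=x_2=0$, then
$$\tilde w=2-\nu+z_1+z_2,\qquad \tilde g+\theta\tilde h=2-\nu+\theta(z_1+z_2).$$
Both have minimum $2-\nu=2\omega_0$. Hence $\omega\to\omega_0$ and $\phi\to\omega_0/\theta$. ∎

### A.4 Proof of Proposition 4

**Part (a).** Let $H=B^{-1}$, so that $\partial q^*/\partial c=-H$. Inverting (PT) gives $\underline\rho J\preceq H\preceq\bar\rho J$. Put $v_\pm=e_1/\sqrt{J_{11}}\pm e_2/\sqrt{J_{22}}$. Then $v_\pm^\top Jv_\pm=2(1\mp\delta)$, and
$$v_+^\top Hv_+-v_-^\top Hv_-=\frac{4H_{12}}{\sqrt{J_{11}J_{22}}}.$$
Bounding the two quadratic forms separately yields
$$-\kappa-\delta\le\frac{2H_{12}}{(\bar\rho+\underline\rho)\sqrt{J_{11}J_{22}}}\le\kappa-\delta.$$
Thus $H_{12}<0$ if $\delta>\kappa$, and $H_{12}>0$ if $\delta<-\kappa$.

On the rectangle in the definition of interior choices, $M$ is finite, concave and upper semicontinuous. A finite concave function on a polytope is also lower semicontinuous (Rockafellar, 1970, Theorem 10.2), so $M$ is continuous there. Where $q_1,q_2>0$, the implicit function theorem shows that $-\nabla^2M$ is the inverse of the block of $H$ for products 1 and 2. Hence $\partial_{12}M$ has the sign of $H_{12}$.

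If $\delta>\kappa$, integrating $\partial_{12}M<0$ gives
$$M(q_1^*,q_2^*)+M(0,0)<M(q_1^*,0)+M(0,q_2^*)\le M(q_1^\dagger,0)+M(0,q_2^\dagger),$$
which says that $\phi>1$. If $\delta<-\kappa$, then, as in the last step of Ide's (2024) proof of his Proposition 3,
$$M(q_1^\dagger,0)+M(0,q_2^\dagger)\le M(q_1^\dagger,q_2^\dagger)+M(0,0)\le M(q_1^*,q_2^*)+M(0,0).$$
The first inequality is strict if both $q_i^\dagger$ are positive, and the second is strict otherwise. Hence $\phi<1$.

**Part (b).** Choose $d'\in(d,\kappa)$. For substitutes, use (1) with diversion ratio $d'$ and $(\rho_V,\rho_M)=(\bar\rho,\underline\rho)$, on the simplex of size 5. For complements, use diversion ratio $-d'$ and $(\rho_V,\rho_M)=(\underline\rho,\bar\rho)$, on the cube of size 5.

In each case, let $g$ and $h$ be the terms of $w$ that carry the low and the high rate. Condition (a) or (b) of Lemma A.1 holds, respectively. By (2), the limiting fee ratio is below one in the first case and above one in the second. By (7), $\delta$ is uniformly close to $d'$ or $-d'$ when the perturbation in Step 1 and $\varepsilon$ are small and $K$ is large.

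Finally, retail choices are interior. In the units of (1), $q_i^*=1$. By Step 4 and the strict convexity of $\ell_0$, $q_i^\dagger$ approaches $1+d_R<2$. For fixed $(q_1,q_2)\in[0,2]^2$, the choice $N=1$ is feasible and its loss is bounded. As in Step 4, the optimal $N$ then tends to 1, uniformly on this square. The square lies at a positive distance from the outer boundary of $X$. For large $K$, the optimum is therefore interior whenever $q_1,q_2>0$. ∎
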